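# A Short Proof That Single-Peaked Minimax Updates Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit sequential opinion diffusion in undirected networks whose agents hold rankings that are single-peaked on a common axis. Bredereck, George, Israel and Kellerhals proved that Minimax Condorcet preserves single-peakedness, and that its updates converge when ties are broken towards a single-peaked ranking closest to the agent's current one. We derive both results from one formula, which expresses the minimax scores through the total distance to the voters' peaks. The proof is self-contained and needs no induction on the candidates. It also strengthens convergence to a polynomial bound: with $m$ candidates, a network $(V,E)$ of maximum degree $\Delta$ admits at most $|V|+\Delta(m-1)|E|$ opinion changes.

## 1 Introduction

When people discuss a price or a temperature, their rankings of the options tend to be single-peaked. Bredereck, George, Israel and Kellerhals [4] model such discussions on a network: one agent at a time aggregates the rankings of their neighbours with a voting rule and adopts the outcome. Their central result is that this process converges for Kemeny's rule and for Minimax Condorcet (MMC).

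For Kemeny's rule their argument is already short: each opinion change lowers the sum of Kendall's tau distances over the edges, which is at most $|E|\binom m2$. The difficult case is MMC [4, Theorem 3], together with the preservation theorem on which it rests [4, Theorem 1]. We give a simpler proof of these two theorems under the original assumptions, including the original tie-breaking.

Section 2 fixes the model. The next three sections answer the questions below, under which we also discuss earlier work. Section 6 concludes.

**Why does MMC preserve single-peakedness? (Section 3)** The proof in [4] arranges all $2^{m-1}$ single-peaked rankings in a recursively built list and analyses inequalities between sums along it. We show instead that a candidate's score is the largest saving in total distance to the peaks that one step along the axis can achieve. Preservation then follows from convexity.

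The first step, that a worst defeat occurs against an adjacent candidate, is [4, Lemma 2], which we reprove in a line. That peaks decide comparisons of adjacent candidates is part of [4, Lemma 3]. The link between Condorcet winners, medians and total distance is classical; see Black [2] and Hansen and Thisse [6].

**Why do MMC updates stop, and how soon? (Section 4)** The sum of distances along edges is a standard potential, used by Chierichetti, Kleinberg and Oren [5] for discrete preference games. Hoefer et al. [7] use a variant for median updates of numerical opinions. With rankings, the obstacle is that an opinion can change while its peak stays put.

Bredereck et al. show that the sum of distances between neighbouring peaks never increases [4, Lemma 5], and note that tie-breaking freezes the peaks along any update cycle. They then exclude cycles by an induction that deletes a candidate and tracks the effect on the scores. They obtain no bound on the number of updates.

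We keep their distance sum and their use of tie-breaking, and prove what we need about both. The induction becomes unnecessary once one uses that *MMC sees only the peaks*: an update that keeps its peak cannot unsettle anyone. Adding the number of non-stable voters to a multiple of the distance sum therefore gives a potential that falls at every step.

**What follows for extreme opinions? (Section 5)** The same formula reproves that MMC is extremist majority consistent [4, Theorem 5]. Our bound also turns the finite MMC sequence that maximally spreads an extreme opinion [4, Corollary 2] into one of polynomial length. The greedy method behind this comes from [1, 3, 5] and was adapted to rankings in [4]. This section is not needed for convergence.

## 2 Preliminaries

The candidates are $C=\{1,\dots,m\}$ with $m\ge2$, numbered along the axis. A *profile* $\mathcal P=(C,V)$ gives each voter $v\in V$ a strict ranking $\succ_v$ of $C$, called their *opinion*. Its first candidate is the *peak* $\top(v)$. A *prefix* of a ranking is the set of its $k$ best candidates, for some $k$.

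**Restricted Preferences.** A ranking is *single-peaked* if there are no $i<j<k$ with $j$ ranked below both $i$ and $k$. Equivalently, every prefix is an interval. Equivalently again, each step along the axis away from the peak leads to a lower-ranked candidate. A profile is single-peaked if all its rankings are.

**Minimax Condorcet.** The *margin* of $j$ over $i$ and the *score* of $i$ are

$$
d(j,i)=|\{v: j\succ_v i\}|-|\{v: i\succ_v j\}|,
\qquad
\mathrm{MMC}(i)=\max_{j\in C}d(j,i).
$$

An *MMC ranking* is any ranking by non-decreasing score. Scores are non-negative because $d(i,i)=0$. Excluding $j=i$ from the maximum would give the same rankings: it affects only a candidate who beats all others, and such a candidate has the unique lowest score either way.

**Diffusion Process and Tie-Breaking.** The voters are the vertices of a finite simple undirected graph $G=(V,E)$, and the initial profile is single-peaked. In an *update*, a voter $v$ considers the single-peaked MMC rankings of the profile $\mathcal P[N(v)]$ of their neighbours. Theorem 1 shows that one exists. Among these, $v$ adopts one closest to their current opinion in *Kendall's tau distance*, the number of pairs that two rankings order differently. Remaining ties may be resolved in any way.

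A voter $v$ is *stable* if their opinion is an MMC ranking of $\mathcal P[N(v)]$, or equivalently if an update would not change it. A state is stable if all voters are. An *update sequence* updates one non-stable voter at each step. MMC *converges* if all update sequences are finite.

## 3 Preserving Single-Peakedness

For a single-peaked profile $(C,V)$, let

$$
f(i)=\sum_{v\in V}|i-\top(v)| \qquad (i\in C),
$$

and let $W$ be the set of minimisers of $f$. As a sum of convex functions, $f$ is convex: the differences $f(i+1)-f(i)$ are non-decreasing in $i$.

**Lemma 1.** *In a single-peaked profile, every candidate $i$ satisfies*

$$
\mathrm{MMC}(i)=\max\{\,f(i)-f(j) : j\in C,\ |i-j|\le1\,\}. \tag{1}
$$

*In particular, the scores depend only on the peaks, and the candidates of lowest score are exactly those in $W$.*

*Proof.* If $j>i$, every voter who prefers $j$ to $i$ also prefers $i+1$ to $i$, so $d(j,i)\le d(i+1,i)$. The case $j<i$ is symmetric. Thus only candidates $j$ with $|i-j|\le1$ matter for the score of $i$.

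Of two adjacent candidates, a voter prefers the one closer to their peak, and it is closer by exactly one. Summing over the voters gives $d(j,i)=f(i)-f(j)$ whenever $|i-j|\le1$, which proves (1). Hence the score is zero exactly at the local minima of $f$. By convexity, these form $W$. ∎

**Theorem 1.** *MMC preserves single-peakedness. More precisely, for every single-peaked profile and every $w\in W$, some MMC ranking is single-peaked with peak $w$.*

*Proof.* By (1) and convexity, the score of a candidate $i>w$ is $f(i)-f(i-1)$, which is non-negative and non-decreasing in $i$. The left side is symmetric, and $w$ has score zero. So the score never decreases as we move away from $w$.

Sort the candidates by score, then by distance to $w$, then arbitrarily. In this MMC ranking, each step away from $w$ leads to a lower-ranked candidate. ∎

## 4 Convergence of MMC Updates

When a voter $v$ updates, $f$ and $W$ refer to the profile $\mathcal P[N(v)]$. We first locate the new peak.

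**Lemma 2.** *In a network with a single-peaked profile, the new peak of an updating voter is the member of $W$ that they previously ranked highest.*

*Proof.* Let $r$ be the old opinion and $r'$ the new one. By Lemma 1, $W$ is a prefix of $r'$, and hence an interval. Rearrange this prefix into the order given by $r$. The result is still an MMC ranking, since the members of $W$ have equal scores. It is still single-peaked, since each of its prefixes is a prefix of $r'$ or the intersection of $W$ with a prefix of $r$.

The rearrangement removes all disagreements with $r$ inside $W$ and changes no other pair. As $r'$ was closest to $r$, there were none to remove. So $r'$ begins with $W$, in the order given by $r$. ∎

We can now prove the main theorem.

**Theorem 2.** *Let $G=(V,E)$ be a network of maximum degree $\Delta$ with a single-peaked profile over $m$ candidates. With the tie-breaking of Section 2, every MMC update sequence has length at most*

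$$
|V|+\Delta(m-1)|E|.
$$

*In particular, MMC converges.*

*Proof.* Let $U$ be the number of non-stable voters, and let

$$
\Phi=\sum_{\{u,v\}\in E}|\top(u)-\top(v)|.
$$

The integer $U+\Delta\Phi$ lies between zero and the stated bound, so it suffices to show that each update lowers it. Let a non-stable voter $v$ update. Afterwards $v$ is stable, as their neighbours' opinions have not changed.

*If the peak of $v$ stays the same,* then $\Phi$ is unchanged. By Lemma 1, so are the MMC rankings of every neighbourhood. No other voter's stability is affected, and $U$ falls by one.

*If the peak of $v$ moves from $p$ to $q\ne p$,* then Lemma 2 gives $q\in W$ and $p\notin W$. So $\Phi$ changes by $f(q)-f(p)\le-1$. Only neighbours of $v$ can lose stability, and $v$ gains it, so $U$ grows by at most $\Delta-1$.

In both cases $U+\Delta\Phi$ falls by at least one. ∎

The appeal to tie-breaking cannot be dropped. If non-stable voters may adopt any single-peaked MMC ranking, the process can cycle.

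**Example 1.** Take $m=6$ and the path $a,u,v,b$, where $a$ has peak $2$ and $b$ has peak $5$. For a voter with two neighbours, $W$ is the interval between their peaks, and (1) gives score $0$ on $W$ and $2$ elsewhere. The MMC rankings are thus those with prefix $W$. Writing rankings from best to worst, start $u$ at $432156$ and $v$ at $435621$.

| Voter | $W$ | Old opinion | New opinion |
|---|---|---|---|
| $v$ | $\{4,5\}$ | $435621$ | $546321$ |
| $u$ | $\{2,3,4,5\}$ | $432156$ | $345216$ |
| $v$ | $\{3,4,5\}$ | $546321$ | $435621$ |
| $u$ | $\{2,3,4\}$ | $345216$ | $432156$ |

All these rankings are single-peaked. In each row, $W$ is a prefix of the new opinion but not of the old one. The four steps restore the initial profile.

## 5 Maximally Spreading Extreme Opinions

The *extreme opinions* are $1\succ\dots\succ m$ and its reverse. Fix one of them, $r^*$, and call a voter with this opinion a *holder*. The first part of the next theorem is the property called *extremist majority consistency* in [4].

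**Theorem 3.** *In a single-peaked profile, $r^*$ is an MMC ranking if and only if at least half of the voters hold it. In an update, a voter switches between holder and non-holder if and only if a strict majority of their neighbours is of the other kind.*

*Proof.* By symmetry, let $r^*$ be $1\succ\dots\succ m$, the only single-peaked ranking with peak $1$. By Lemma 1 and Theorem 1, it is an MMC ranking exactly when $1\in W$. By convexity, this means that $\delta=f(2)-f(1)$ is non-negative. Since $\delta$ is the number of holders minus the number of non-holders, the first claim follows.

For the second, apply Lemma 2. If $\delta>0$, then $W=\{1\}$ and the new peak is $1$. If $\delta<0$, then $1\notin W$ and the new peak is not $1$. If $\delta=0$, then $1,2\in W$. A holder then keeps peak $1$, while a non-holder prefers $2$ to $1$ and so does not acquire it. ∎

**Corollary 1.** *For a network with a single-peaked profile, some MMC update sequence of length at most $|V|+\Delta(m-1)|E|$ ends in a stable state with the most holders among all reachable stable states. If remaining ties are broken lexicographically, such a sequence can be computed in polynomial time.*

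*Proof.* First, as long as some non-holder has a strict majority of holders among their neighbours, update that voter. Let $A$ be the resulting set of holders. Then update non-stable voters in any order until none is left. Theorem 2 bounds the total length.

The set $A$ contains the initial holders, and each voter outside $A$ has at most half of their neighbours in $A$. By Theorem 3, no sequence from the initial profile creates a holder outside $A$. Now let $S$ be the set of holders in any reachable stable state. Then $S\subseteq A$, and each member of $S$ has at least half of their neighbours in $S$. After our first phase all members of $S$ are holders, and none can be the first among them to switch. So our final set of holders contains $S$.

It remains to compute a single update. Form a directed graph on the $O(m^2)$ intervals of $C$, including $\emptyset$. Draw an arc from $I$ to the interval $I\cup\{c\}$ if $c\notin I$ has lowest score in $C\setminus I$. Its length is the number of members of $I$ that the current opinion ranks below $c$. Paths from $\emptyset$ to $C$ correspond to single-peaked MMC rankings, and path length is Kendall's tau distance to the current opinion. The graph is acyclic, so dynamic programming finds the lexicographically first shortest path in polynomial time. ∎

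## 6 Conclusion

On single-peaked profiles, MMC scores are slopes of one convex function of the peaks. Convexity yields preservation of single-peakedness. Dependence on the peaks alone, together with tie-breaking by Kendall's tau distance, yields convergence within polynomially many updates.

We have not determined whether the bound in Theorem 2 is asymptotically tight. Nor do we settle convergence for the weak Dodgson rule, for which [4] proves preservation of single-peakedness but gives no convergence theorem.
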